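# Order-continuous and fully abstract semantics of higher-order probabilistic programs with conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlqvist and Kozen interpret higher-order probabilistic programs with conditioning as positive operators of norm at most 1 between ordered Banach spaces. They leave open whether these operators are σ-order continuous. We show that they need not be, and that the semantics is not fully abstract. We then prove a stronger theorem, for a language which also has reusable functions and recursion at every type. Types denote order-complete Banach lattices, programs denote *order continuous* positive operators of norm at most 1, and the semantics is *adequate* and *fully abstract at all types*. Along the way we construct the free exponential of perfect Banach lattices, and we characterise contextual equivalence by an explicit family of tests.

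## I. Introduction

A probabilistic program transforms distributions, and it does so linearly. Kozen [1] used this fact to interpret a first-order language in ordered Banach spaces of measures. The attraction of the approach is that programs become objects of classical operator theory, while the order supports definitions by fixed points.

Dahlqvist and Kozen [2] carried it over to higher-order functions and Bayesian conditioning, using the category **RoBan** of regular ordered Banach spaces. Their main theorem says that each program denotes a positive operator of norm at most 1. Their spaces need not be lattices or order-complete, so loops, conditionals and conditioning are confined to special types. They also leave open whether programs are σ-order continuous, which is the counterpart of Scott continuity [2, §IV-D].

We answer this question negatively: even function application fails to be σ-order continuous in **RoBan**. That semantics also separates programs which no context can tell apart (Theorem 13).

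We then strengthen the main theorem of [2], keeping its spaces of measures and changing the higher types. We construct a free exponential on *perfect* Banach lattices (Theorem 4). It lets us interpret reusable functions and recursion at all types, with every program an order continuous positive operator of norm at most 1 (Theorem 6). The interpretation agrees with execution (Theorem 7).

Next we determine contextual equivalence. At every type, two programs are equivalent exactly when their denotations agree on *elementary tests*, a family of functionals defined without reference to programs (Theorem 8). The proof depends on the discipline of [2] that a sample is used only once, and the statement is false without it. Finally, cutting each space down to a band gives a fully abstract semantics which is still made of Banach lattices and order continuous positive contractions (Theorem 11).

*Related works:* The published version [3] of [2] adds an exponential comonad on **RoBan**. The closest model to ours is due to Azevedo de Amorim, Witzman and Kozen [4], who show that perfect Banach lattices model classical linear logic without exponentials. We take the category from them.

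Quasi-Borel spaces [5, 6] and measurable or integrable cones [7, 8] support recursion through suprema of sequences. Unlike our model, they allow continuous samples to be copied. Slavnov [9] and Geoffroy [10] give models of classical linear logic whose objects need not be lattices. Exponentials made of positive power series come from [11, 9]. Our proof of freeness adapts the method of [12, 13]; freeness for integrable cones is proved in [14].

For discrete distributions, probabilistic coherence spaces are fully abstract [15, 16], and Lemma 14 below is a version of that argument. A continuous counterpart is described as open in [17]. We give one for a language with linear samples, and make no claim about cones. Operational characterisations of equivalence appear in [18, 19] for continuous distributions, and in [20] for a discrete linear calculus. Taking definable elements modulo definable tests goes back to Milner [21]. What needs proof here is that the outcome is a band.

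All proofs are collected in the Appendix.

## II. Background

Subsections A and B recall known material. Subsection C is new.

### A. Perfect Banach lattices

Let $B^+(E)$ be the positive unit ball of a Banach lattice $E$. A positive operator $T$ is *order continuous* if $x_\alpha\downarrow0$ implies $Tx_\alpha\downarrow0$ for all nets, and *σ-order continuous* if this holds for sequences. A difference of order continuous positive operators is called *normal*.

We write $E'$ for the Banach lattice of normal functionals, and $T'$ for adjoints. The space $E$ is *perfect* if the canonical map $E\to E''$ is a surjective lattice isometry. The word *weak* always refers to $\sigma(E,E')$; normal operators are weakly continuous. A set is *total* if its span is weakly dense.

We use the following classical facts [22, 23]. In (F2)–(F4), $E$ and $F$ are perfect.

* **(F1)** A normed Riesz space $E$ is a perfect Banach lattice iff $E'$ separates points and every norm-bounded upward directed set $D\subseteq E^+$ has a supremum, of norm $\sup_{x\in D}\|x\|$. Such spaces are order-complete. AL-spaces, in particular bands of measures, are perfect, and positive operators from them into Banach lattices are order continuous.
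* **(F2)** The bands of $E$ are its weakly closed ideals. Each is perfect and is the range of a band projection.
* **(F3)** The normal operators from $E$ to $F$ form a Banach lattice $E\multimap F$ under the regular norm. For $x\ge0$ one has $|T|x=\sup_{|y|\le x}Ty$. Directed suprema are pointwise on $E^+$.
* **(F4)** The *centre* $Z(E)=\{h:|h|\le c\cdot\mathrm{id}\text{ for some }c\}$ is a band of $E\multimap E$. As an algebra and a Banach lattice it is a space $C(K)$. It satisfies $|hx|=|h||x|$, and if $|y|\le|x|$ then $y=hx$ for some $h\in Z(E)$. If $\omega\in Z(E)'$ is positive, every functional $\eta$ with $|\eta|\le\omega$ has the form $\omega(g\,\cdot)$ with $g\in Z(E)$.

### B. The closed monoidal structure

Let $\mathbf P$ be the category of perfect Banach lattices and order continuous positive operators of norm at most 1. Its product $E\mathbin{\&}F$ is $E\times F$ with the maximum norm. Put
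$$E\otimes F=(E\multimap F')'.$$
Pure tensors are total in $E\otimes F$ by definition.

**Theorem 1** (essentially [4]). *$\mathbf P$ is symmetric monoidal closed, with unit and dualising object $\mathbb R$. The tensor represents the positive, contractive, separately order continuous bilinear maps. Hom-sets are directed complete, and composition and $\otimes$ preserve directed suprema.*

Write $\mathcal MX$ for the space of finite signed measures on $X$. On measures, $\otimes$ is the tensor used in [2].

**Proposition 2.** *For bands $E\subseteq\mathcal MX$ and $F\subseteq\mathcal MY$, the space $E\otimes F$ is the band of measures on $X\times Y$ that are absolutely continuous with respect to some $\mu\times\nu$ with $\mu\in E^+$, $\nu\in F^+$. Pure tensors span a norm-dense subspace of it.*

### C. The exponential

Let $S_n(E)$ be the sublattice of symmetric forms in $(E^{\otimes n})'$, with $S_0(E)=\mathbb R$. The space $P(E)$ of *power series* consists of the $p=(p_n)\in\prod_nS_n(E)$ such that
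$$\|p\|=\sup_{x\in B^+(E)}\sum_n|p_n|(x,\dots,x)<\infty .$$
It is ordered coordinatewise. We define
$$!E=P(E)'.$$
Each $x\in B^+(E)$ gives a vector $x^!\in B^+(!E)$, namely evaluation $p\mapsto p(x)=\sum_np_n(x,\dots,x)$.

**Proposition 3.** *$P(E)$ is perfect, so $(!E)'=P(E)$. If $V\subseteq B^+(E)$ is convex, contains $0$ and is total in $E$, then $\{x^!:x\in V\}$ is total in $!E$.*

For a commutative comonoid $(C,\varepsilon,\Delta)$, let $\Delta_n:C\to C^{\otimes n}$ be the iterated comultiplication, with $\Delta_0=\varepsilon$.

**Theorem 4.** *The assignments $x^!\mapsto1$ and $x^!\mapsto x^!\otimes x^!$ make $!E$ a commutative comonoid in $\mathbf P$, and $x^!\mapsto x$ defines a morphism $\mathrm{der}:{!E}\to E$. For every commutative comonoid $C$ and morphism $f:C\to E$ there is a unique comonoid morphism $f^\sharp:C\to{!E}$ with $\mathrm{der}\circ f^\sharp=f$. The map $f\mapsto f^\sharp$ preserves directed suprema.*

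By Lafont's theorem [24, §7], $\mathbf P$ is therefore a model of classical linear logic with exponentials. The functor $!$ satisfies $(!f)(x^!)=(fx)^!$.

## III. A higher-order language with conditioning and recursion

### A. Type system

*Ground types* $G$ name standard Borel spaces: finite sets $m$, $\mathtt{int}^n$, $\mathtt{real}^n$ and $\mathtt{PosDef}(n)$. The unit type is $1$ and the type of booleans is $2$. *Base types* $b$, *measure types* $S,T$ and general types $A$ are given by
$$b::=G\mid(S,\mu)\mid\mathtt MS,\qquad S::=b\mid S\otimes S,\qquad A::=b\mid A\otimes A\mid A\to A\mid{!A}.$$
In the *Bayesian type* $(S,\mu)$, the prior $\mu$ is a closed program of type $S$. A type is *discrete* if it is built from countable ground types by $\otimes$, $\to$ and $!$.

A measure type $S$ will denote a band $⟦S⟧$ of measures on a standard Borel space $X_S$ (§IV-A). Since types mention programs, the syntax and the denotations are generated by one simultaneous induction.

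### B. Syntax

*1) Operations.* There are three kinds of operation $\mathtt{op}:S\rightsquigarrow T$ between measure types.

* Every Borel subprobability kernel from $X_S$ to $X_T$ whose pushforward maps $⟦S⟧$ into $⟦T⟧$ is built in. This covers constants, arithmetic, distributions, $\mathtt{sample}:\mathtt MS\rightsquigarrow S$ and $\mathtt{sampler}:S\rightsquigarrow\mathtt MS$. It also covers discarding $S\rightsquigarrow1$, the prior $1\rightsquigarrow(S,\mu)$ and the coercion $(S,\mu)\rightsquigarrow S$.
* A guard $x:S\vdash g:2$ gives $\mathtt{test}_g:S\rightsquigarrow2\otimes S$.
* A model $x:(S,\mu)\vdash e:T$ gives $\mathtt{observe}_e:(T,e[\mu/x])\rightsquigarrow(S,\mu)$.

*2) Well-typed expressions.* Judgements have the form $\Theta;\Gamma\vdash e:A$, as in [25]. The variables $u$ in $\Theta$ are reusable, and the variables $x$ in $\Gamma$ are linear. We omit $\Theta$ from rules that leave it unchanged.

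$$x:A\vdash x:A\qquad\quad\Theta,u:A;\cdot\vdash u:A\qquad\quad\cdot\vdash():1\qquad\quad\frac{\Gamma\vdash e:S\quad\mathtt{op}:S\rightsquigarrow T}{\Gamma\vdash\mathtt{op}(e):T}$$

$$\frac{\Gamma,x:A\vdash e:B}{\Gamma\vdash\mathtt{fn}\,x.e:A\to B}\qquad\frac{\Gamma\vdash e:A\to B\quad\Gamma'\vdash e':A}{\Gamma,\Gamma'\vdash e\,e':B}$$

$$\frac{\Gamma\vdash e:A\quad\Gamma'\vdash e':B}{\Gamma,\Gamma'\vdash e\otimes e':A\otimes B}\qquad\frac{\Gamma\vdash e:A\otimes B\quad\Gamma',x:A,y:B\vdash e':C}{\Gamma,\Gamma'\vdash\mathtt{let}\ x\otimes y=e\ \mathtt{in}\ e':C}$$

$$\frac{\Theta;\cdot\vdash e:A}{\Theta;\cdot\vdash{!e}:{!A}}\qquad\frac{\Theta;\Gamma\vdash e:{!A}\quad\Theta,u:A;\Gamma'\vdash e':B}{\Theta;\Gamma,\Gamma'\vdash\mathtt{let}\ !u=e\ \mathtt{in}\ e':B}$$

$$\frac{\Gamma\vdash e:m\quad\Gamma'\vdash e_i:A\ \ (1\le i\le m)}{\Gamma,\Gamma'\vdash\mathtt{case}\ e\ \mathtt{of}\ (e_1,\dots,e_m):A}\qquad\frac{\Theta,u:A;\cdot\vdash e:A}{\Theta;\cdot\vdash\mathtt{rec}\,u.e:A}$$

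The imperative constructs are abbreviations. Sequencing $e;e'$ is $\mathtt{case}$ at type $1$. Assignment rebinds a variable, discarding its old value if necessary. For a guard $x:S\vdash g:2$, the conditional $\mathtt{if}\ g\ \mathtt{then}\ e_1\ \mathtt{else}\ e_2$ is
$$\mathtt{let}\ c\otimes x=\mathtt{test}_g(x)\ \mathtt{in}\ \mathtt{case}\ c\ \mathtt{of}\ (e_1,e_2).$$
For a body $x:S,y:A\vdash e:S\otimes A$, with $A$ arbitrary, $\mathtt{while}\ g\ \mathtt{do}\ e$ is
$$\mathtt{rec}\,u.\,\mathtt{fn}\,z.\ \mathtt{let}\ x\otimes y=z\ \mathtt{in}\ \mathtt{if}\ g\ \mathtt{then}\ u\,e\ \mathtt{else}\ x\otimes y.$$

**Remark 5.** The restrictions of [2] to "order-complete types" have disappeared. We have also made three adjustments to that language.

1. Overwriting a linear variable, or keeping one after a guard has read it, requires a measure type. A guard that calls a function variable is written with $\mathtt{case}$ and consumes its linear inputs.
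2. A random guard splits the state according to its probabilities (compare [26]). Read literally, the formula in [2] sends the whole state to both branches of a fair coin.
3. The type $\mathtt MS$ uses the Giry σ-algebra, for which $x\mapsto\delta_x$ is measurable. The auxiliary parameter of $\mathtt{observe}$ in [2] is fixed to be the prior.

*3) An example.* With a fair $\mathtt{coin}:2$, the program
$$\mathtt{iter}=\mathtt{fn}\,k.\ \mathtt{let}\ !u=k\ \mathtt{in}\ \mathtt{rec}\,w.\,\mathtt{fn}\,x.\ \mathtt{case}\ \mathtt{coin}\ \mathtt{of}\ (x,\ w\,(u\,x))$$
has type $!(A\to A)\to A\to A$. Its denotation will map $T^!$ to $\sum_n2^{-n-1}T^n$. When $T$ is a statistical model followed by its $\mathtt{observe}$, it runs a geometric number of Gibbs sweeps.

### C. Execution

Our machine is modelled on the closures of the quantum λ-calculus [27]. A *configuration* consists of a term $\cdot\,;\Gamma\vdash e:S$, where all variables in $\Gamma$ have base type, and a *store* $\rho\in⟦\Gamma⟧^+$. The store is the joint distribution of those variables. Values and evaluation contexts are
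$$v::=x\mid v\otimes v\mid\mathtt{fn}\,x.e\mid{!e},$$
$$K::=[\,]\mid K\,e\mid v\,K\mid K\otimes e\mid v\otimes K\mid\mathtt{op}(K)\mid\mathtt{case}\ K\ \mathtt{of}\ (\vec e\,)\mid\mathtt{let}\ x\otimes y=K\ \mathtt{in}\ e\mid\mathtt{let}\ !u=K\ \mathtt{in}\ e.$$
Inside an evaluation context, the following steps leave the store unchanged:
$$(\mathtt{fn}\,x.e)\,v\to e[v/x],\qquad\mathtt{let}\ x\otimes y=v\otimes w\ \mathtt{in}\ e\to e[v/x,w/y],$$
$$\mathtt{let}\ !u={!e}\ \mathtt{in}\ e'\to e'[e/u],\qquad\mathtt{rec}\,u.e\to e[\mathtt{rec}\,u.e/u].$$
So does the step from $()$ to a fresh variable of type $1$. Two kinds of step change the store.

* $\mathtt{op}(v)$ steps to a tuple of fresh variables. The operator $⟦\mathtt{op}⟧$ of §IV-B is applied to the tensor factors named in $v$.
* $\mathtt{case}\ x\ \mathtt{of}\ (\vec e\,)$ steps to each $e_i$. The store is restricted to $x=i$, and the factor $x$ is dropped.

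A closed program $e:S$, started with store $1\in\mathbb R$, generates a finitely branching tree. The measure $\mathrm{Run}(e)$ on $X_S$ is the sum of the stores at the values in this tree.

Programs with the same typing are *contextually equivalent*, written $e\simeq e'$, if $\mathrm{Run}(C[e])=\mathrm{Run}(C[e'])$ for every closing context $C$ of type $1$. The hole of $C$ may be anywhere outside types and operation symbols, in particular under $!$ and $\mathtt{rec}$.

## IV. Denotational semantics

### A. Semantics of types

The connectives are those of $\mathbf P$:
$$⟦A\otimes B⟧=⟦A⟧\otimes⟦B⟧,\qquad⟦A\to B⟧=⟦A⟧\multimap⟦B⟧,\qquad⟦!A⟧={!⟦A⟧}.$$
Measure types denote bands of measures.

* $X_G=G$ and $⟦G⟧=\mathcal MG$.
* $X_{(S,\mu)}=X_S$, and $⟦(S,\mu)⟧$ is the band generated by $⟦\mu⟧$.
* $X_{S\otimes T}=X_S\times X_T$, in accordance with Proposition 2.
* $X_{\mathtt MS}$ is the space of subprobability measures on $X_S$. The band $⟦\mathtt MS⟧$ consists of the $\rho$ for which $\int\nu\,d|\rho|(\nu)$ lies in $⟦S⟧$.

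A context $\Theta;\Gamma$ is read as a type: the tensor of the types $!A$ for $A$ in $\Theta$ and of the types in $\Gamma$. If this type is $A$ and $\Theta;\Gamma\vdash e:B$, we call $e$ a *program from $A$ to $B$*.

### B. Semantics of well-formed expressions

*1) Operations.* A kernel acts by pushforward. For a guard whose denotation has components $g_1,g_2:⟦S⟧\to\mathbb R$, put
$$⟦\mathtt{test}_g⟧\rho=\delta_1\otimes\rho_1+\delta_2\otimes\rho_2,\qquad\rho_i(U)=g_i(\rho|_U).$$
For a model $e$ with prior $\mu$, put $\nu=⟦e⟧\mu$ and
$$\big(⟦\mathtt{observe}_e⟧(f\nu)\big)(U)=\int f\ d\big(⟦e⟧(\mu|_U)\big),\qquad f\in L^1(\nu).$$
This is conditioning by the Köthe adjoint, as in [2].

*2) The linear λ-calculus.* The rules for variables, $\to$, $\otimes$ and $!$ have their standard meaning in a model of linear logic. In particular $⟦!e⟧=⟦e⟧^\sharp$. This interpretation validates the substitution lemmas and the β-laws [24, 25]. The branches of a $\mathtt{case}$ are combined by the morphism $\delta_i\otimes z\mapsto⟦e_i⟧z$.

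*3) Recursion.* Let $C$ be the comonoid interpreting $\Theta$. On morphisms $g:C\to⟦A⟧$ define $\Psi(g)=⟦e⟧\circ(\mathrm{id}\otimes g^\sharp)\circ\Delta$. Then
$$⟦\mathtt{rec}\,u.e⟧=\sup_n\Psi^n(0).$$

### C. Properties of the semantics

**Theorem 6.** *Every type denotes a perfect, hence order-complete, Banach lattice. Every program denotes an order continuous positive operator of norm at most 1.*

Thus positive unit balls are directed complete partial orders, and programs are Scott continuous on them.

**Theorem 7** (Adequacy). *For every closed program $e$ of measure type, $⟦e⟧=\mathrm{Run}(e)$.*

We next define sets $V_A\subseteq B^+(⟦A⟧)$ of *elementary vectors* and $W_A\subseteq B^+(⟦A⟧')$ of *elementary tests*. In the table, $x\in V_B$, $y\in V_C$, $\varphi,\varphi_i\in W_B$ and $\psi\in W_C$.

| $A$ | $V_A$ | $W_A$ |
|---|---|---|
| base type | all of $B^+(⟦A⟧)$ | $\rho\mapsto\rho(U)$, for $U$ Borel |
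| $B\otimes C$ | $x\otimes y$ | $\varphi\otimes\psi$ |
| $B\to C$ | $\varphi(\cdot)\,y$ | $T\mapsto\psi(Tx)$ |
| $!B$ | $z^!$, for $z\in\mathrm{conv}(V_B\cup\{0\})$ | monomials $\varphi_1\cdots\varphi_n$, for $n\ge0$ |

**Theorem 8.** *Closed programs $e,e'$ of any type $A$ are contextually equivalent if and only if $\varphi⟦e⟧=\varphi⟦e'⟧$ for all $\varphi\in W_A$.*

Call $S_1\to\dots\to S_k\to T$, with $k\ge0$, a *first-order* type.

**Corollary 9.** *Let $A$ be discrete, or of the form $F_1\to\dots\to F_n\to S$ where each $F_i$ is $F$ or $!F$ for some first-order $F$. For closed programs of type $A$, $e\simeq e'$ if and only if $⟦e⟧=⟦e'⟧$.*

For the other types we remove what programs can neither produce nor observe. Call a vector *definable* if it denotes a closed program. Let $D_A$ be the weakly closed span of the definable vectors of $⟦A⟧$. Let $N_A\subseteq⟦A⟧$ be the annihilator of $D_{A\to1}$.

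**Proposition 10.** *$D_A$ and $N_A$ are bands. Every program from $A$ to $B$ maps $D_A$ into $D_B$ and $N_A$ into $N_B$.*

Let $⟪A⟫$ be the band of vectors in $D_A$ that are disjoint from $N_A$, and let $P_A$ be the band projection onto it. For a program $e$ from $A$ to $B$, let $⟪e⟫:⟪A⟫\to⟪B⟫$ be the restriction of $P_B⟦e⟧$.

**Theorem 11** (Main theorem).

1. *Every $⟪A⟫$ is a perfect Banach lattice, and every $⟪e⟫$ is an order continuous positive operator of norm at most 1.*
2. *$⟪A⟫=⟦A⟧$ for measure types and discrete types. For closed programs of measure type, $⟪e⟫=\mathrm{Run}(e)$.*
3. *Composition of programs is interpreted by composition of operators. For each typing rule, the denotations $⟪\cdot⟫$ of the premises determine that of the conclusion.*
4. *At all types, $⟪e⟫=⟪e'⟫$ if and only if $e\simeq e'$.*

**Remark 12.** The bands $⟪A⟫$ are specified through definability, although Theorem 8 describes equality of denotations without it. We do not know whether $⟦\cdot⟧$ itself is fully abstract at every type.

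Samples remain linear: a real number can be duplicated into $\mathtt{real}^2$, but not into $\mathtt{real}\otimes\mathtt{real}$. Theorem 8 needs this restriction. With copying, a program with argument $f$ could draw a uniform $x$ and terminate iff $f(x)=x$. It would terminate with probability 0 on every elementary $f$, and with probability 1 on the identity.

### D. Comparison with the semantics in RoBan

In [2], function types contain all regular operators, and $\otimes$ is the positive projective tensor product. Each of these choices breaks order continuity.

**Theorem 13.** *In the semantics of [2]:*

1. *The program $f:\mathtt{int}\to1\vdash\mathtt{fn}\,F.\,F\,f:((\mathtt{int}\to1)\to1)\to1$ is not σ-order continuous.*
2. *The program $x:\mathtt{real},\ f:\mathtt{real}\to1\vdash f\,x:1$ is not σ-order continuous.*
3. *There are programs which are contextually equivalent in the sense of §III-C but have different denotations.*

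In the second example every $f$ is itself normal. Restricting the function spaces to normal operators would therefore not be enough: the tensor has to change too.

## Appendix: Proofs

### A. The category

**Proof of Theorem 1.** The functionals $T\mapsto\psi(Tx)$ are normal and separate $E\multimap F$. A norm-bounded directed family of positive normal operators has a pointwise supremum, by (F1) for $F$. This supremum is order continuous because suprema commute, and its norm is the supremum of the norms. So $E\multimap F$ is perfect and hom-sets are directed complete.

Adjoints give $E\multimap F\cong F'\multimap E'$. The positive unit ball of $E\multimap(F\multimap G)$ consists of the bilinear maps in the statement, so $E$ and $F$ can be exchanged. Hence
$$(E\otimes F)\multimap G\ \cong\ G'\multimap(E\multimap F')\ \cong\ E\multimap(G'\multimap F')\ \cong\ E\multimap(F\multimap G).$$
By iteration, every bracketing of an $n$-fold tensor represents the corresponding $n$-linear maps. This gives the monoidal structure, whose laws can be checked on pure tensors. Composition preserves directed suprema by (F3) and order continuity. For $\otimes$ it suffices to check this on positive pure tensors, where it follows from separate order continuity. ∎

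**Proof of Proposition 2.** The measures described form a closed ideal, hence a band $H$. It is the directed union of the spaces $L^1(\mu\times\nu)$. Each of these is the projective tensor product of $L^1(\mu)$ and $L^1(\nu)$ [28, Ch. 2], and its positive cone is the closed cone generated by positive pure tensors. A positive contractive bilinear map on $E\times F$ thus extends uniquely to a positive contraction on $H$. The extension is order continuous by (F1), so $H$ has the universal property of $E\otimes F$. ∎

**Proof of Proposition 3.** For $x_1,\dots,x_n\in B^+(E)$, expand $|p_n|$ on the diagonal at the average of the $x_i$. This gives
$$|p_n|(x_1,\dots,x_n)\le\frac{n^n}{n!}\|p\|.\tag{1}$$
Hence $\|\cdot\|$ is a lattice norm on the ideal $P(E)$ of $\prod_nS_n(E)$. By (1), a norm-bounded directed set in $P(E)^+$ has a coordinatewise supremum. Monotone convergence shows that its norm is the supremum of the norms. The functionals $p\mapsto p_n(x_1,\dots,x_n)$ are normal and separate points, so (F1) applies.

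Suppose that $p(x)=0$ for all $x\in V$. Replacing $x$ by $tx$, $0\le t\le1$, shows that each $p_n(x,\dots,x)$ vanishes on $V$, and so on the convex cone generated by $V$. Take $x=\sum_it_ix_i$ with $x_i\in V$. The coefficient of $t_1\cdots t_n$ gives $p_n(x_1,\dots,x_n)=0$. Separate weak continuity now gives $p_n=0$. ∎

**Proof of Theorem 4.** Let $j_n:E^{\otimes n}\to{!E}$ be the adjoint of $p\mapsto p_n$. It is positive and normal, and $x^!=\sum_nj_n(x^{\otimes n})$. Here and below, a series of positive terms means the supremum of its partial sums.

*The comonoid.* The counit is evaluation at the constant series $1$, and $\mathrm{der}$ is the adjoint of the inclusion $E'=S_1(E)\subseteq P(E)$. For $q\in(!E\otimes{!E})'$ put
$$\hat q_n=\sum_{k+l=n}\mathrm{Sym}\big(q\circ(j_k\otimes j_l)\big),$$
where $\mathrm{Sym}$ averages over permutations. If $q\ge0$, then $\hat q(x)=q(x^!\otimes x^!)\le\|q\|$. So $q\mapsto\hat q$ is a positive contraction into $P(E)$, and it is order continuous because each coordinate is. Its adjoint $c$ sends $x^!$ to $x^!\otimes x^!$. The comonoid laws hold on the vectors $x^!$, which are total.

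*The estimate.* Put $f_n=f^{\otimes n}\Delta_n$. Fix $p\ge0$ and $N\ge1$, and consider the following positive $N$-linear form on $\mathbb R\mathbin{\&}E$:
$$Q\big((t_i,x_i)_{i\le N}\big)=\sum_{n\le N}N^{-n}\sum_{i_1,\dots,i_n\text{ distinct}}p_n(x_{i_1},\dots,x_{i_n})\prod_{i\notin\{i_1,\dots,i_n\}}t_i .$$
It is separately normal. On positive unit balls, we bound each $t_i$ by $1$ and allow repeated indices. This gives $Q\le p(\frac1N\sum_ix_i)\le\|p\|$.

Compose $Q$ with the morphism $\langle\varepsilon,f\rangle^{\otimes N}\Delta_N$. By the comonoid laws, each tuple of $n$ distinct indices contributes $p_nf_n$. Therefore
$$\Big\|\sum_{n\le N}\frac{N!}{(N-n)!\,N^n}\,p_nf_n\Big\|\le\|p\|.$$
The terms are positive, and each coefficient tends to $1$ as $N\to\infty$. So every partial sum of $\sum_np_nf_n$ has norm at most $\|p\|$. It follows that
$$f^\sharp=\sum_nj_nf_n$$
is a morphism. By Theorem 1, this formula preserves directed suprema in $f$.

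*The universal property.* Testing against series of degree 0 and 1 shows that $f^\sharp$ preserves the counit and that $\mathrm{der}\,f^\sharp=f$. Each $f_n$ is invariant under permutations, and $f_{k+l}=(f_k\otimes f_l)\Delta$. For $q\ge0$ we thus have
$$q\,c\,f^\sharp=\sum_{k,l}q\,(j_k\otimes j_l)f_{k+l}=q\,(f^\sharp\otimes f^\sharp)\Delta .$$
So $f^\sharp$ is a comonoid morphism.

Let $g$ be any comonoid morphism with $\mathrm{der}\,g=f$. As a functional on $!E$, a homogeneous series $p_n$ equals $p_n\,\mathrm{der}^{\otimes n}c_n$, where $c_n$ is the iterated comultiplication: the two agree on every $x^!$. Its composite with $g$ is therefore $p_nf_n$. Homogeneous series are total in $P(E)$, so $g=f^\sharp$. ∎

### B. Order continuity and adequacy

**Proof of Theorem 6.** Types denote objects of $\mathbf P$ by (F1), Theorem 1 and Proposition 3. We show by induction that programs denote morphisms.

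By (F1), operations need only be positive contractions. This is clear for kernels. For $\mathtt{test}_g$ and $\rho\ge0$, the $\rho_i$ are positive measures with $\rho_1+\rho_2\le\rho$. For $\mathtt{observe}_e$ and $f\ge0$, the defining formula is countably additive in $U$ by monotone convergence. It vanishes on $\mu$-null sets and has total mass $\int f\,d\nu$.

The rules other than recursion use only the structure of $\mathbf P$. Finally, $\Psi$ preserves directed suprema by Theorems 1 and 4. So $\sup_n\Psi^n(0)$ is a morphism, and it is the least fixed point of $\Psi$. ∎

**Proof of Theorem 7.** Each step $e\to e'$ acts on stores by a positive operator $R_{e'}$. For a non-value $e$ and $\rho\ge0$,
$$⟦e⟧=\sum_{e\to e'}⟦e'⟧R_{e'},\qquad\sum_{e\to e'}\|R_{e'}\rho\|\le\|\rho\|.\tag{2}$$
For a redex, the equation is a β-law, the fixed point equation, or the definition of $()$, $\mathtt{op}$ or $\mathtt{case}$. It extends to $K[\,]$ because the hole of an evaluation context behaves as a linear variable. Iterating (2) gives $\mathrm{Run}(e)\le⟦e⟧$.

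For the converse we bound recursion, as in [27]. Let $\mathtt{rec}^nu.e$ denote $\Psi^n(0)$. Let $\mathtt{rec}^{n+1}u.e$ step to $e[\mathtt{rec}^nu.e/u]$, and give $\mathtt{rec}^0u.e$ no step. Then (2) remains true. Let $e^{(n)}$ be $e$ with every $\mathtt{rec}$ outside types and operation symbols replaced by $\mathtt{rec}^n$. All constructions preserve directed suprema, so $⟦e^{(n)}⟧\uparrow⟦e⟧$.

Terms with bounded recursion terminate, by Tait's argument. Steps on terms do not depend on stores, so we may ignore stores and linearity. Define *good* values and terms by induction on types:

* variables of base type are good, and $v\otimes w$ is good if $v$ and $w$ are;
* $!e$ is good if $e$ is, and a function value $v$ is good if $v\,w$ is good for every good value $w$;
* a term is good if it has no infinite reduction and every value it reaches is good.

A non-value is good if all its one-step reducts are. Also $K[e]$ is good if $e$ is good and $K[v]$ is good for all good $v$. With these two facts, induction on typing shows that every term becomes good when good values and good terms are substituted for its linear and reusable variables respectively. The case $\mathtt{rec}^n$ uses an inner induction on $n$.

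By König's lemma the tree of $e^{(n)}$ is finite, so (2) gives $⟦e^{(n)}⟧=\mathrm{Run}(e^{(n)})$. Erasing the bounds maps its paths to values injectively to paths of $e$ with the same final stores. Hence $⟦e^{(n)}⟧\le\mathrm{Run}(e)$ for all $n$. ∎

### C. Contextual equivalence

**Lemma 14.** *If $A$ is discrete, then $V_A$ is total in $⟦A⟧$ and $W_A$ is total in $⟦A⟧'$.*

*Proof.* Say that $E$ has property (R) if its identity is the supremum of a directed family of positive finite-rank normal operators $R_\alpha$. Countable ground types have (R). The property passes:

* to duals, by taking adjoints;
* to $E\multimap F$, by the maps $T\mapsto R^F_\beta TR^E_\alpha$;
* to $P(E)$, by the maps $p\mapsto(p_n\circ R_\alpha^{\otimes n})_{n\le N}$.

So every discrete type has (R). Every vector is the weak limit of its images under these maps. Consequently the rank-one operators $\varphi(\cdot)y$ are total in $E\multimap F$, and the monomials $\varphi_1\cdots\varphi_n$ are total in $P(E)$.

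Both expressions are separately weakly continuous, so their arguments may be restricted to total sets. This gives the inductive steps for $V_{B\to C}$, $W_{B\otimes C}$ and $W_{!B}$. The steps for $W_{B\to C}$ and $V_{B\otimes C}$ hold because a separately normal bilinear form that vanishes on a product of total sets is zero. The step for $V_{!B}$ is Proposition 3. The base case is clear. ∎

The next lemma is where we use the linearity of samples.

**Lemma 15.** *Let $M[d]$ be a closed program of type $1$ containing finitely many formal operation symbols $d_b:b\rightsquigarrow b$. Let $d^j$ be a net of instances such that $\|d^j_b\rho-\rho\|\to0$ for all $b$ and all $\rho\in⟦b⟧$. Then*
$$\mathrm{Run}(M[\mathrm{id}])=\lim_{r\uparrow1}\lim_j\mathrm{Run}(M[r\,d^j]).$$

*Proof.* The tree of terms generated by $M[d]$ does not depend on the instance. Let $L$ be the $\ell^1$-sum of the spaces of stores at its nodes, and let $s\in L$ be the initial store. Define three operators on $L$.

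* $U$ runs the machine until its next step is a $d$-step, and drops the mass that never gets there.
* $J_d$ performs that step, and is zero at all other nodes.
* $H:L\to\mathbb R$ gives the mass that reaches a value without any $d$-step.

All three are positive contractions. This follows from the inequality in (2), since the paths involved from a given node form a prefix-free set. Only $J_d$ depends on the instance. The mass that terminates after exactly $k$ $d$-steps is $h_k(d)=H(J_dU)^ks\in[0,1]$, and
$$\mathrm{Run}(M[r\,d])=\sum_kr^kh_k(d).$$

At each node where it is nonzero, $J_d$ has the form $d_b\otimes\mathrm{id}$. Pure tensors span a norm-dense subspace of each space of stores, by Proposition 2. So $J_{d^j}\to J_{\mathrm{id}}$ strongly on each summand, and therefore on $L$. Hence $h_k(d^j)\to h_k(\mathrm{id})$ for every $k$.

For $r<1$ the series converges uniformly in $j$, so its limit is $\sum_kr^kh_k(\mathrm{id})$. Now let $r\uparrow1$ and use monotone convergence. ∎

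**Proof of Theorem 8.** Elementary vectors and tests are definable, by induction on the type. At base types they are kernels. The clauses for $\otimes$ and $\to$ use pairing, application and sequencing. Convex combinations use $\mathtt{case}$ on a finite distribution, and $0$ is denoted by $\mathtt{rec}\,u.u$. If $a$ defines $z$, then $!a$ defines $z^!$. If $t_i$ defines $\varphi_i$, then
$$\mathtt{fn}\,z.\ \mathtt{let}\ !u=z\ \mathtt{in}\ (t_1u;\dots;t_nu;())$$
defines $\varphi_1\cdots\varphi_n$. By adequacy, equivalent programs therefore agree on $W_A$.

Conversely, suppose that $⟦e⟧$ and $⟦e'⟧$ agree on $W_A$.

*Step 1: discretising the type.* For each base type $b$ from which $A$ is built, choose a Borel map $\alpha_b:X_b\to m_b$ into a finite set and a kernel operation $\beta_b:m_b\rightsquigarrow b$. Let $\bar A$ be the discrete type obtained by replacing each $b$ with $m_b$. Define $\alpha_A:⟦A⟧\to⟦\bar A⟧$ by pushforward at base types and by
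$$\alpha_{B\otimes C}=\alpha_B\otimes\alpha_C,\qquad\alpha_{B\to C}(T)=\alpha_CT\beta_B,\qquad\alpha_{!B}={!\alpha_B}.$$
Define $\beta_A:⟦\bar A⟧\to⟦A⟧$ by the same clauses with $\alpha$ and $\beta$ exchanged.

A simultaneous induction through the table shows that $\beta_Ax\in V_A$ for $x\in V_{\bar A}$, and that $\varphi\alpha_A\in W_A$ for $\varphi\in W_{\bar A}$. By Lemma 14,
$$\alpha_A⟦e⟧=\alpha_A⟦e'⟧.\tag{3}$$

*Step 2: discretisation is a program.* Define $I_A[d]:A\to A$ by
$$I_b=\mathtt{fn}\,x.\,d_b(x),\qquad I_{B\otimes C}=\mathtt{fn}\,z.\ \mathtt{let}\ x\otimes y=z\ \mathtt{in}\ I_Bx\otimes I_Cy,$$
$$I_{B\to C}=\mathtt{fn}\,f.\,\mathtt{fn}\,x.\ I_C(f(I_Bx)),\qquad I_{!B}=\mathtt{fn}\,z.\ \mathtt{let}\ !u=z\ \mathtt{in}\ !(I_Bu).$$
It denotes the identity when $d=\mathrm{id}$, and it denotes $\beta_A\alpha_A$ when $d_b=\beta_b\alpha_b$. For any context $C[\,]$, (3) and adequacy give
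$$\mathrm{Run}\big(C[I_A[d]\,e]\big)=\mathrm{Run}\big(C[I_A[d]\,e']\big)\tag{4}$$
whenever $d=\beta\alpha$. The same holds for $r\,d$ with $0\le r\le1$, on replacing $\beta$ by $r\beta$.

*Step 3: passing to the limit.* We approximate the identity by averaging, as in [29]. Given $\rho_1,\dots,\rho_n\in⟦b⟧$ and $\epsilon>0$, put $\lambda=\sum_i|\rho_i|$. Choose a finite Borel partition such that each $d\rho_i/d\lambda$ is within $\epsilon$ in $L^1(\lambda)$ of a function constant on cells. Let $\alpha_b$ return the cell. Let $\beta_b$ sample from $\lambda$ conditioned on the cell, and be $0$ on null cells. Then $\|\beta_b\alpha_b\rho_i-\rho_i\|\le2\epsilon$.

These choices form a net as in Lemma 15. Applying that lemma to both sides of (4) gives (4) for $d=\mathrm{id}$. By adequacy, $\mathrm{Run}(C[e])=\mathrm{Run}(C[e'])$. ∎

Theorem 8 also applies to open programs. A program $e$ from $A$ to $B$ can be closed, by abstraction and pattern matching, to a program $\bar e:A\to B$ denoting the same operator. Conversely, $e$ has the same denotation as $\bar e$ applied to the tuple of its variables, with $!u$ for each reusable $u$. Both constructions are contexts, so adequacy gives $e\simeq e'$ iff $\bar e\simeq\bar e'$.

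**Proof of Corollary 9.** Equal denotations imply equivalence, by adequacy. At discrete types the converse follows from Theorem 8 and Lemma 14.

For the other types, extend the language with *all* positive contractions between measure types as operations. The proofs of Theorems 6–8 apply unchanged, and the elementary tests stay the same. So equivalent programs remain equivalent in the extension.

In the extension, every $x$ in the positive unit ball of a first-order type is definable, and so is $x^!$. These vectors are total. Hence $⟦e⟧$ and $⟦e'⟧$ give the same measure on a total set of arguments in each position, and they are equal. ∎

### D. Full abstraction

We show that the weakly closed span of the programs of type $A\to A$ contains the whole centre. For function types this is related to de Pagter's description of the components of a positive operator [30].

**Lemma 16.** *Let $\mathcal A$ be a weakly closed unital subalgebra of $Z=Z(E)$. Let $\Omega$ be an upward directed set of positive normal functionals on $Z$ such that:*

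1. *if $\omega(|g|)=0$ for all $\omega\in\Omega$, then $g=0$;*
2. *if $\omega\in\Omega$ and $\omega(ag)=0$ for all $a\in\mathcal A$, then $\omega(|g|)=0$.*

*Then $\mathcal A=Z$.*

*Proof.* By (F4), a functional that is continuous for the seminorm $\omega(|\cdot|)$ has the form $\omega(g\,\cdot)$. Condition 2 and the Hahn–Banach theorem show that $\mathcal A$ is dense for this seminorm.

Let $|h|\le\mathrm{id}$. Choose $a_{\omega,\epsilon}\in\mathcal A$ with $\omega(|a_{\omega,\epsilon}-h|)<\epsilon$. A closed unital subalgebra of $C(K)$ is a sublattice, so after truncation we may assume $|a_{\omega,\epsilon}|\le\mathrm{id}$.

The perfect lattice $Z$ is the norm dual of the AL-space $Z'$, so its unit ball is weakly compact. Let $a\in\mathcal A$ be a cluster point of the net $(a_{\omega,\epsilon})$. Since $\Omega$ is directed, $\omega(k(a-h))=0$ for all $\omega\in\Omega$ and $k\in Z$. Taking $k=a-h$ and using the Cauchy–Schwarz inequality gives $\omega(|a-h|)=0$. So $h=a$ by condition 1. ∎

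**Lemma 17.** *$Z(⟦A⟧)\subseteq D_{A\to A}$ for every type $A$.*

*Proof.* Application and composition are definable and separately weakly continuous, so they preserve the spaces $D$. In particular $\mathcal A=Z(⟦A⟧)\cap D_{A\to A}$ is a weakly closed unital subalgebra. We argue by induction on $A$, using Lemma 16. In each case $\Omega$ is directed and satisfies condition 1 by construction.

We need one observation. Let $S\in E\multimap F$, $x\ge0$ and $0\le\psi\in F'$. The set $\{z:\psi(|z|)=0\}$ is a band, so (F3) gives:
$$\text{if }\psi(|Sy|)=0\text{ whenever }|y|\le x,\text{ then }\psi(|S|x)=0.\tag{5}$$

*Base types.* Take the functionals $\omega(g)=(g\mu)(X_b)$ with $\mu\ge0$. Restriction to a Borel set $U$ is a kernel and belongs to $\mathcal A$. The hypothesis of condition 2 thus gives $(g\mu)(U)=0$ for all $U$. Hence $|g|\mu=0$.

*Function types $B\to C$.* Let $E=⟦B⟧$ and $F=⟦C⟧$. The construction sending $(h,k)$ to the map $T\mapsto kTh$ is definable. For central $h$ and $k$ this map is central, so by induction it belongs to $\mathcal A$.

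Take $\omega(g)=\psi((gT)x)$ with $T,x,\psi\ge0$, and write $S=gT$. The hypothesis of condition 2 gives $\psi(kShx)=0$ for all central $h,k$. By (F4), $\psi(|Sy|)=0$ whenever $|y|\le x$. By (5), $\omega(|g|)=\psi(|S|x)=0$.

*Tensor types.* Adjoints identify $Z(E\otimes F)$ with $Z(E\multimap F')$, as algebras and for the weak topologies. By induction $\mathcal A$ contains $h\otimes k$ for central $h,k$, and the adjoint of this map is $T\mapsto k'Th$. The argument for function types used only these maps, so it applies again.

*Exponential types $!B$.* Let $E=⟦B⟧$. Through adjoints, regard $D=D_{!B\to!B}$ as a space of operators on $P(E)$. For $t_1,\dots,t_n\in E\multimap E$ define
$$\Lambda_n(t_1,\dots,t_n)\,p=\mathrm{Sym}\big(p_n\circ(t_1\otimes\dots\otimes t_n)\big)\in S_n(E)\subseteq P(E).$$
The map $\Lambda_n$ is symmetric, multilinear, positive and separately normal.

Suppose first that the $t_i$ are definable. For $s_i\ge0$ with $\sum_is_i\le1$, the operator $t=\sum_is_it_i$ is definable, and so is $!t$. Its adjoint is $\sum_k\Lambda_k(t,\dots,t)$. Apply a normal functional $\theta$ that annihilates $D$. We obtain an absolutely convergent power series in $s$ that vanishes on the simplex. Its coefficient of $s_1\cdots s_n$ is $n!\,\theta(\Lambda_n(t_1,\dots,t_n))$, which must be zero. Since $D$ is weakly closed, $\Lambda_n(t_1,\dots,t_n)\in D$.

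By separate weak continuity this remains true for all $t_i\in D_{B\to B}$. By induction it therefore holds for central $h_1,\dots,h_n$. For these, $\Lambda_n(h_1,\dots,h_n)$ is central, so it belongs to $\mathcal A$.

Take $\omega(g)=\sum_{n\le N}(gp)_n(x,\dots,x)$ with $p,x\ge0$ and $N\in\mathbb N$. The hypothesis of condition 2 gives $(gp)_n(h_1x,\dots,h_nx)=0$ for $n\le N$. By (F4), $(gp)_n$ vanishes whenever all its arguments lie in the ideal generated by $x$. Applying (5) once for each argument gives $|(gp)_n|(x,\dots,x)=0$. Hence $\omega(|g|)=0$. ∎

**Proof of Proposition 10.** Let $T\in D_{A\to B}$. Since application preserves the spaces $D$, the operator $T$ maps $D_A$ into $D_B$. Since composition does too, $\psi T\in D_{A\to1}$ for every $\psi\in D_{B\to1}$. So $T$ maps $N_A$ into $N_B$.

By Lemma 17, $D_A$ and $N_A$ are therefore invariant under the centre. They are ideals by (F4). Being weakly closed, they are bands by (F2). ∎

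**Proof of Theorem 11.** Part 1 follows from Theorem 6 and (F2), since band inclusions and band projections are morphisms of $\mathbf P$.

For part 2, at a measure type every subprobability measure in the band is definable, and so is every functional $\rho\mapsto\rho(U)$. At a discrete type, the definable vectors and functionals are total by Lemma 14. In both cases $D_A=⟦A⟧$ and $N_A=0$. The last assertion of part 2 is then Theorem 7.

By Proposition 10, $D_A=⟪A⟫\oplus(D_A\cap N_A)$. So for $x\in D_A$ we have $x-P_Ax\in N_A$, and $P_Ax=0$ iff $x\in N_A$. Programs preserve the spaces $D$ and $N$, and $P_B$ vanishes on $N_B$. It follows that
$$P_B⟦e⟧x=⟪e⟫P_Ax\qquad(x\in D_A).\tag{6}$$

For part 4, (6) shows that $⟪e⟫=⟪e'⟫$ iff $⟦e⟧-⟦e'⟧$ maps $D_A$ into $N_B$. By weak continuity, this holds iff $\psi⟦e⟧x=\psi⟦e'⟧x$ for all definable $x$ and $\psi$. That condition follows from $e\simeq e'$ by adequacy. Conversely, it includes agreement on $W_{A\to B}$, so it implies $e\simeq e'$ by Theorem 8.

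For part 3, let $e'$ be a program from $B$ to $C$ and let $x\in⟪A⟫$. Applying (6) to $⟦e⟧x\in D_B$ gives $P_C⟦e'⟧⟦e⟧x=⟪e'⟫⟪e⟫x$. The assertion about typing rules follows from part 4, because $\simeq$ is a congruence. ∎

### E. The counterexamples

**Proof of Theorem 13.** In **RoBan**, if $A$ denotes a Banach lattice $E$, then $A\to1$ denotes its norm dual $E^*$.

*Part 1.* The program denotes the canonical embedding $J:\ell^\infty\to(\ell^\infty)^{**}$. Let $\chi_n$ be the indicator of $\{n,n+1,\dots\}$, so that $\chi_n\downarrow0$. The functional $F\mapsto\lim_nF(\chi_n)$ is positive and lies below every $J\chi_n$. It takes the value 1 when $F$ is the limit along a free ultrafilter. So $J\chi_n$ does not decrease to $0$.

*Part 2.* Let $E=\mathcal M\mathbb R$. The program denotes evaluation on the positive projective tensor product of $E$ and $E^*$. This is a Banach lattice, and as a Banach space it is the projective tensor product [31, Th. 2B]. Let $\lambda$ be Lebesgue measure and write $\chi_I(\rho)=\rho(I)$. Put
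$$z_n=\sum_I\lambda|_I\otimes\chi_I,$$
where $I$ ranges over the half-open dyadic intervals of length $2^{-n}$ in $[0,1)$. The $z_n$ are positive and decreasing, and each evaluates to $1$. It remains to show that $z_n\downarrow0$.

Suppose $0\le z\le z_n$ for all $n$. For positive $\varphi\in E^*$ and $\Phi\in E^{**}$,
$$0\le(\varphi\otimes\Phi)(z)\le\sum_I\varphi(\lambda|_I)\,\Phi(\chi_I)\le2^{-n}\|\varphi\|\,\|\Phi\|.$$
So all product functionals vanish at $z$. The AL-space $E$ has the approximation property, so product functionals separate the projective tensor product [28, §4.1]. Hence $z=0$.

*Part 3.* Let $x,y:\mathtt{int}\vdash h:1$ terminate exactly when $x\le y$. For instance, compute the boolean $c=(x>y)$, run $\mathtt{while}\ c\ \mathtt{do}\ c$, and discard $c$. In the context $F,G:(\mathtt{int}\to1)\to1$, consider
$$e_1=F(\mathtt{fn}\,x.\,G(\mathtt{fn}\,y.\,h)),\qquad e_2=G(\mathtt{fn}\,y.\,F(\mathtt{fn}\,x.\,h)).$$
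In $\mathbf P$, the variables $F$ and $G$ range over $(\ell^\infty)'=\ell^1$. Both programs then denote $\sum_{x\le y}F_xG_y$, so $e_1\simeq e_2$ by adequacy.

In **RoBan** they denote the two Arens extensions [32] of the bilinear form $h$. Take both $F$ and $G$ to be the limit along a free ultrafilter. Then $e_1$ gives $\lim_x\lim_y[x\le y]=1$, whereas $e_2$ gives $\lim_y\lim_x[x\le y]=0$. ∎
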